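# On the Identifiability of Mixture Models from Relabeled Grouped Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandermeulen and Scott showed that a mixture of $m$ arbitrary probability measures can be identified from groups of $2m-1$ samples. Their theorem requires that a point of the sample space mean the same thing in every group. We determine how far it survives when each group is relabeled by its own unknown element of a compact group $G$. We construct mixtures that need $s(2m-1)$ samples per group, where $s$ counts the symmetries that $G$ induces on lines and ellipses in the space of measures. We then show that no mixture is harder by more than an additive constant: $2sm+O(1)$ samples suffice, even against competitors with any number of components. For finite $G$ this holds on every sample space, with no assumption on the components. For infinite $G$ it holds for finite dimensional linear families of densities. The threshold is exactly $d(2m-1)$ for arbitrary permutations of $d$ symbols and exactly $dm$ for cyclic shifts of $d\ge3$ symbols.

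## 1 Introduction

In the grouped sample model, a component $\mu$ is drawn from a mixture $\mathscr P=\sum_{i=1}^m w_i\delta_{\mu_i}$, and one observes a *random group* $X_1,\dots,X_n$ of iid samples from $\mu$. Vandermeulen and Scott (2015) proved that $n=2m-1$ identifies $\mathscr P$ on any sample space and that $n=2m-2$ does not.

That number cannot be lowered, but one can try to weaken the hypothesis that all random groups are recorded in the same coordinates. Suppose we see only $gX_1,\dots,gX_n$, where $g$ is an unknown element of a symmetry group $G$ and changes from one random group to the next. The goal is then to recover the weights, and each component up to the action of $G$.

We find the number $N(m)$ of samples per random group needed for this, up to a constant independent of $m$. The table lists some special cases.

| Relabelings | Components | $N(m)$ |
|---|---|---|
| None (Vandermeulen and Scott) | arbitrary | $2m-1$ |
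| All permutations of $d\ge2$ symbols | arbitrary | $d(2m-1)$ |
| Cyclic shifts of $d\ge3$ symbols | arbitrary | $dm$ |
| A finite $G$ of order at least $3$, acting on itself | arbitrary | $\kappa(G)m+O(1)$ |
| Rotations of the circle | densities of degree at most $L$, $L\ge3$ | $(2L-1)m+O(1)$ |
| Rotations of the sphere $S^2$ | densities of degree at most $L$, $L\ge2$ | $(4L-2)m+O(1)$ |

Here $\kappa(G)$ is the largest order of a cyclic or dihedral quotient of a subgroup of $G$. The Klein four-group counts as dihedral.

### 1.1 Applications of Relabeled Groups

If each document in a corpus is encoded with its own substitution cipher, only its pattern of repeated words remains. The same happens in species sampling when specimens can be matched within a site but not across sites. In both cases $G$ is a symmetric group, and the data form an exchangeable partition (Kingman, 1978). Periodic event data with an unknown phase give cyclic shifts. Points sampled from objects in unknown orientations give rotations.

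### 1.2 How Does Relabeling Affect Group Size?

The known theorem yields one general bound. Split a random group into blocks of $N(1)$ samples and apply an independent uniform element of $G$ to each block. Given the component, the blocks are iid, and their law determines its orbit. Hence
$$N(m)\le(2m-1)N(1). \tag{1}$$
This bound turns out to be exact for symmetric groups and asymptotically twice too large for cyclic shifts. In general it can be too large by an arbitrarily large factor (Section 6.1). The cost of each additional component is governed by a different quantity from the cost of the first.

## 2 Related Work

The value $2m-1$ appears for binomial mixtures in Teicher (1963) and for discrete sample spaces in Rabani et al. (2014). Vandermeulen and Scott (2019) showed that $2m$ samples exclude competitors with any number of components. Vandermeulen and Saitenmacher (2022) obtained sharp bounds when every $k$ components are linearly independent. These results assume common coordinates across random groups.

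Unknown transformations are the subject of orbit recovery, where the central quantity is the first degree at which invariant polynomials distinguish two models. Bandeira et al. (2023) develop this theory for compact groups. They also treat mixtures of orbits, with an emphasis on generic signals. For a single band-limited signal on the circle, Bandeira et al. (2020) found the worst-case degree $2L-1$, and our rotation examples use their frequencies $L-1$ and $L$. Cziszter and Domokos (2013) proved eventual linear growth for a different family of degree bounds, the generalized Noether numbers. To our knowledge, the worst-case degree for mixtures of $m$ orbits of a general group has not been determined before, even to leading order.

Several of our tools are classical. Lemma 8 is a catalecticant rank bound (Iarrobino and Kanev, 1999), combined with the usual sum of squares argument for moment problems. Lemma 9 extends a relation between eigenvalues and degrees of invariants used by Springer (1974). The dichotomy in the proof of Theorem 6(b) is a form of the collinearity criterion in Eisenbud et al. (1996). The main new step is Lemma 10.

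## 3 Problem Setup

Let $(\Omega,\mathcal F)$ be a measurable space with $\mathcal F\ne\{\emptyset,\Omega\}$. Let a compact group $G$ act measurably on $\Omega$, and hence on measures by pushforward. We consider two settings.

**(A)** $G$ is finite, $\mathcal V$ is the space of all finite signed measures of total mass zero, and $u$ is any $G$-invariant probability measure.

**(B)** $u$ is a $G$-invariant probability measure. The space $\mathcal V\neq0$ is a finite dimensional $G$-invariant space of signed measures of mass zero with bounded densities relative to $u$, and $G$ acts continuously on it.

The admissible components are the probability measures in $u+\mathcal V$. In (A) every probability measure is admissible, whichever $u$ is chosen.

A *mixture* is a finitely supported probability measure $\mathscr P=\sum_i w_i\delta_{[\mu_i]}$ on the $G$-orbits of admissible measures. Its *components* are the orbits in its support. With $dg$ denoting Haar probability measure, put
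$$V_n^G(\mathscr P)=\sum_i w_i\int_G(g\mu_i)^{\times n}\,dg .$$
This is the law of a random group under a uniform relabeling. Whatever rule actually selects the relabeling, an observer obtains this law by applying a further uniform one. Thus two mixtures can produce the same data under some relabeling rules exactly when their images under $V_n^G$ agree.

**Definition 1.** A mixture $\mathscr P$ is *$n$-determined* if $V_n^G(\mathscr P')\ne V_n^G(\mathscr P)$ for every mixture $\mathscr P'\ne\mathscr P$. It is *$n$-identifiable* if this holds whenever $\mathscr P'$ has no more components than $\mathscr P$. Let $N(m)$, respectively $N^*(m)$, be the least $n$ for which all mixtures with at most $m$ components are $n$-identifiable, respectively $n$-determined.

Clearly $N(m)\le N^*(m)$. The components of any two mixtures lie in $u+W$ for some finite dimensional invariant subspace $W\subset\mathcal V$. By identifying $u+x$ with $x$, we regard both mixtures as measures on the orbits in $W$.

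**Lemma 2.** $V_n^G(\mathscr P)=V_n^G(\mathscr P')$ if and only if $\int f\,d\mathscr P=\int f\,d\mathscr P'$ for every $G$-invariant polynomial $f$ on $W$ of degree at most $n$.

*Proof.* The measure $u$ and a basis of $W$ are together linearly independent, so they have a dual family of simple functions. Their $n$-fold products are therefore linearly independent. The coefficients of $(u+x)^{\times n}$ on these products are the monomials of degree at most $n$ in the coordinates of $x$. The $G$-averages of these monomials span the invariants of degree at most $n$. ∎

**Definition 3.** A *test curve* $\Gamma\subset\mathcal V$ is either

- a line $\mathbb Rx$ with $x\ne0$, which has degree $1$, or
- an ellipse $\{x\cos\theta+y\sin\theta\}$, with $x,y$ linearly independent, that is not contained in a single orbit. It has degree $2$.

Let $G_\Gamma$ be the group of transformations of $\Gamma$ induced by those $g\in G$ with $g\Gamma=\Gamma$. Define
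$$s=s(\mathcal V)=\max_\Gamma\frac{|G_\Gamma|}{\deg\Gamma}.$$

For a line, $G_\Gamma\subset\{\pm1\}$. For an ellipse, $G_\Gamma$ is a closed group of maps $\theta\mapsto\pm\theta+c$ that is not transitive, so it is finite and either cyclic or dihedral. We check in Section 5.1 that the maximum exists. Thus $s\ge1$ and $2s$ is an integer.

## 4 Results

The first two theorems hold in both settings and locate both thresholds up to an additive constant.

**Theorem 4.** There is a constant $C$ such that $N^*(m)\le2sm+C$ for all $m\ge 1$. In setting (A), $C$ depends only on $G$. In setting (B), it depends only on the representation $\mathcal V$.

**Theorem 5.** For all $m\ge1$,
$$N(m)\ge s(2m-1)\qquad\text{and}\qquad N^*(m)\ge2sm .$$
Moreover, if $G$ induces a rotation of order $k$ on some test ellipse, then $N(m)\ge km$.

For the two most familiar actions we obtain exact values.

**Theorem 6.** In setting (A), the following hold for all $m\ge1$.

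(a) If $G$ consists of all permutations of $d\ge2$ symbols, then $N(m)=d(2m-1)$ and $N^*(m)=2dm$.

(b) If $|G|\ge3$, then $N(m)\le|G|\,m$ on every sample space. Equality holds for the cyclic shifts of $d\ge3$ symbols.

The remaining rows of the table follow from the next proposition, which is proved in the appendix.

**Proposition 7.**

(a) If a finite group $G$ with $|G|\ge3$ acts on itself by translation, then $2s=\kappa(G)$ in setting (A).

(b) Let $u$ be uniform on the circle or on $S^2$, and let $\mathcal V$ consist of the polynomial densities of degree at most $L$ and mean zero. For $SO(2)$ acting on the circle, $s=L-\frac12$ when $L\ge3$. For $SO(3)$ acting on $S^2$, $s=2L-1$ when $L\ge2$.

Letting $L\to\infty$ shows that under rotations no finite group size works for arbitrary components, even when $m=1$. A restriction such as (B) is therefore needed for infinite $G$.

## 5 Rings of Invariant Polynomials

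In this section $W\ne0$ is any finite dimensional real representation of $G$, equipped with an invariant inner product, and $s=s(W)$. A mixture is any finitely supported probability measure on the orbits in $W$.

### 5.1 Overview of Invariant Polynomials

Let $R=\bigoplus_jR_j$ be the ring of real invariant polynomials on $W$, graded by degree. It separates orbits, by the Stone–Weierstrass theorem and averaging. By Hilbert's finiteness theorem it has finitely many homogeneous generators $f_1,\dots,f_\nu$ of positive degree. Let $\beta$ be their largest degree. From now on, a *monomial* is a product of generators.

Some generator is nonconstant on any given test ellipse, where it is a trigonometric polynomial of degree at most $\beta$. The rotations in $G_\Gamma$ therefore have order at most $\beta$, and $s$ is finite. In setting (A) we also have $s(\mathcal V)\le|G|$.

Let $\ell$ be the least common multiple of the degrees of the generators, and let $D=\nu\ell$. Every monomial of degree at least $D$ has a factor of degree $\ell$ that is a power of one generator. Removing $\nu$ such factors shows that
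$$R_j=\operatorname{span}(R_D\cdot R_{j-D})\qquad\text{for }j\ge2D. \tag{2}$$
In particular, $R_D$ generates the algebra $B=\bigoplus_tR_{tD}$.

Let $W_{\mathbb C}$ be the complexification of $W$, with the induced Hermitian norm. The complex polynomials on $W_{\mathbb C}$ invariant under $G$ form the ring $R\otimes\mathbb C$. Those invariant under $G\times\mathbb U_D$ form the ring $B\otimes\mathbb C$, where $\mathbb U_D$ is the group of $D$th roots of unity acting by scalars.

We use the following form of the Kempf–Ness theorem (Kempf and Ness, 1979; see also Schwarz, 1989).

> Let a compact group $K$ act unitarily on a finite dimensional complex vector space. In each common level set of the $K$-invariant complex polynomials, the points of least norm form a single $K$-orbit.

For finite $K$ this is elementary, since each level set is a single orbit.

### 5.2 Some Results for Invariant Rings

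For a linear functional $\lambda$ on $R_n$ and $0\le j\le n$, let $r_j$ be the rank of the pairing
$$R_j\times R_{n-j}\to\mathbb R,\qquad(F,H)\mapsto\lambda(FH).$$

Since $R$ separates orbits, it interpolates any function on finitely many orbits. So for mixtures $\mathscr P\ne\mathscr P'$ there is a least $n=n(\mathscr P,\mathscr P')$ such that
$$\lambda(F)=\int F\,d(\mathscr P-\mathscr P')$$
is a nonzero functional on $R_n$. By Lemma 2, this is the least group size that distinguishes the two mixtures.

**Lemma 8.** Let $\mathscr P\ne\mathscr P'$ have $m$ and $m'$ components. For the $n$ and $\lambda$ just defined,
$$\sum_{j=0}^n r_j\le m+m'\qquad\text{and}\qquad\sum_{j<n/2}r_j\le m .$$

*Proof.* Choose a complement $U_j\subset R_j$ of the left kernel of the pairing, so that $\dim U_j=r_j$. Let $F=F_0+\dots+F_j$ with $F_i\in U_i$ and $F_j\ne0$. Choose $H\in R_{n-j}$ with $\lambda(F_jH)\ne0$. The other terms of $FH$ have degree less than $n$, so $\int FH\,d(\mathscr P-\mathscr P')\ne0$. Thus $F$ does not vanish on both supports. Restriction to the union of the supports is therefore injective on $\bigoplus_jU_j$, which proves the first inequality.

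Suppose in addition that $j<n/2$ and that $F$ vanishes on the support of $\mathscr P$. Then $\int F^2d\mathscr P'=\int F^2d\mathscr P=0$, so $F$ vanishes on both supports, a contradiction. This proves the second inequality. ∎

It remains to show that the ranks $r_j$ average at least $1/s$. For $v\in W_{\mathbb C}$, let $I(v)=\{i:f_i(v)\ne0\}$. For a nonempty set $I$ of indices, let $k_I=\gcd\{\deg f_i:i\in I\}$.

**Lemma 9.** Let $v\in W_{\mathbb C}$ with $I(v)\ne\emptyset$, and put $k=k_{I(v)}$. Then $k\le2s$. If every element of $B$ is real at $v$, then $k\le s$.

*Proof.* Replace $v$ by a point of least norm at which the elements of $B$ take the same values. This does not change $I(v)$, because $f_i^D\in B$. The new $v$ also has least norm in its level set for $R$.

Let $\zeta=e^{2\pi\mathrm i/k}$. All generators agree at $v$ and $\zeta v$, and these points have equal norm. By Kempf–Ness, $gv=\zeta v$ for some $g\in G$.

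If $k=1$, there is nothing to prove. If $k=2$, then $g$ negates $\operatorname{Re}v$ and $\operatorname{Im}v$. One of these spans a line, so $s\ge2$ and both claims hold.

Let $k\ge3$. Then $v$ and $\bar v$ are eigenvectors of $g$ with different eigenvalues, so
$$z(\theta)=\operatorname{Re}(e^{\mathrm i\theta}v)$$
traces an ellipse $\Gamma$. If $F\in R_j$ with $j>0$ and $F(v)\ne0$, then $F(z(\theta))$ has the nonzero coefficient $2^{-j}F(v)$ at frequency $j$. Hence $\Gamma$ is a test curve. Since $gz(\theta)=z(\theta+2\pi/k)$, we get $k\le|G_\Gamma|\le2s$.

If $B$ is real at $v$, its elements agree at $v$ and $\bar v$. Kempf–Ness for $G\times\mathbb U_D$ gives $h\in G$ and a real $\alpha$ with $hv=e^{-\mathrm i\alpha}\bar v$. Then $hz(\theta)=z(\alpha-\theta)$. So $G_\Gamma$ also contains a reflection, and $2k\le|G_\Gamma|\le2s$. ∎

**Lemma 10.** There is an integer $C_0$, depending only on $W$, with the following property. For every $n$, every nonzero linear functional $\lambda$ on $R_n$, and every set $J\subset[C_0,n-C_0]$ of $2s$ consecutive integers,
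$$\sum_{j\in J}r_j\ge2 .$$

*Proof.* Let $\mathcal I$ be the finite collection of nonempty sets of the form $I(v)$. For each $I\in\mathcal I$, choose monomials $p_I,q_I$ in the generators indexed by $I$ such that
$$\deg p_I-\deg q_I=k_I .$$
Put $z_I=(p_Iq_I)^\beta$.

At a common zero of the $z_I$ in $W_{\mathbb C}$, all generators vanish. By the Nullstellensatz, a power of each $f_i$ lies in the ideal generated by the $z_I$. Averaging over $G$ and taking real parts shows that this also holds within $R$. Hence there is $n_0$ such that, for $n\ge n_0$, the space $R_n$ is spanned by products $z_Iw$ with $w$ a monomial.

Choose $t_0\ge\max_I\deg(p_Iq_I)$ such that the homogeneous ideal of polynomial relations among a basis of $R_D$ is generated in degrees at most $t_0$. Set
$$C_0=\max\Big\{n_0,\ (t_0+1)D,\ \max_I\deg z_I\Big\}.$$

*Step 1: some $j\in J$ has $r_j\ge1$.*

Choose $I$ and a monomial $w$ with $\lambda(z_Iw)\ne0$, and drop the subscript $I$. Let $x=\min J-\beta\deg q$. The choice of $C_0$ gives $0\le x\le\deg w$.

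Order the factors of $w$, and let $w'$ be the longest initial subproduct of degree at most $x$. Then $0\le x-\deg w'<\beta$, so
$$t=\lceil(x-\deg w')/k\rceil$$
lies between $0$ and $\beta$. The monomial $p^tq^{\beta-t}w'$ divides $zw$, and its degree $j$ satisfies
$$\min J\le j\le\min J+k-1 .$$
Thus $r_j\ge1$. Lemma 9 gives $k\le2s$, so $j\in J$.

*Step 2: if $j\in J$ and $r_j=1$, then there is an integer $1\le k\le s$ with $r_{j-k}\ge1$ and $r_{j+k}\ge1$.*

Write $\lambda(FH)=\varphi(F)\psi(H)$, where $\varphi$ and $\psi$ are nonzero functionals on $R_j$ and $R_{n-j}$. By (2), there are $b\in R_D$ and $H_0\in R_{n-j-D}$ with $\psi(bH_0)=1$. Define $\chi(a)=\psi(aH_0)$ for $a\in R_D$.

Evaluating $\lambda(abFH_0)$ in two ways gives
$$\varphi(aF)=\chi(a)\varphi(bF)\qquad(a\in R_D,\ F\in R_{j-D}).$$
By this identity and (2), there is $F_0$ with $\varphi(bF_0)=1$. Evaluating $\lambda(abF_0H)$ in two ways then gives $\psi(aH)=\chi(a)\psi(bH)$. Iterating, for $1\le t\le t_0$ and $a_1,\dots,a_t\in R_D$ we have
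$$\varphi(a_1\cdots a_tF)=\varphi(b^tF)\prod_i\chi(a_i),\qquad\psi(a_1\cdots a_tH)=\psi(b^tH)\prod_i\chi(a_i) \tag{3}$$
for all $F\in R_{j-tD}$ and $H\in R_{n-j-tD}$. Both $j$ and $n-j$ are at least $(t_0+1)D$. So (2) and (3) provide $F_t$ and $H_t$ with $\varphi(b^tF_t)\ne0$ and $\psi(b^tH_t)\ne0$.

Take a homogeneous relation of degree $t\le t_0$ among a basis of $R_D$, multiply it by $F_t$, and apply (3). This shows that the values of $\chi$ satisfy the same relation. Hence $\chi$ extends to an algebra homomorphism $B\to\mathbb R$.

The kernel of this homomorphism has a common zero $v\in W_{\mathbb C}$. Otherwise the Nullstellensatz would give $1=\sum_ic_iQ_i$ with $c_i\in\ker\chi$. Averaging over $G\times\mathbb U_D$ would put each $Q_i$ in $B\otimes\mathbb C$, and applying $\chi$ would give $1=0$.

It follows that $a(v)=\chi(a)$ is real for every $a\in B$. Also $b(v)=1$, so $I=I(v)$ is nonempty. The second part of Lemma 9 now gives $k=k_I\le s$.

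Let $p=p_I$, $q=q_I$, $t=\deg(pq)$ and $a=(pq)^D\in R_{tD}$. Then $\chi(a)=a(v)\ne0$, so (3) gives $\lambda(aF_t\cdot aH_t)\ne0$. With $a'=(pq)^{D-1}$, this product factors as
$$aF_t\cdot aH_t=(p^2a'F_t)(q^2a'H_t)=(q^2a'F_t)(p^2a'H_t).$$
The first factors in the last two expressions have degrees $j+k$ and $j-k$. This completes Step 2.

To finish, take $j$ from Step 1. If $r_j\ge2$, we are done. Otherwise apply Step 2. The set $J$ consists of $2s\ge2k$ consecutive integers and contains $j$, so it also contains $j-k$ or $j+k$. ∎

## 6 Proofs of Theorems

**Proof of Theorem 4.** First let $\mathscr P\ne\mathscr P'$ be mixtures on a finite dimensional representation $W$, where $\mathscr P$ has at most $m$ components. Put $n=n(\mathscr P,\mathscr P')$.

The integers $j$ with $C_0\le j<n/2$ lie in $[C_0,n-C_0]$. They contain at least $(n/2-C_0)/(2s(W))-1$ disjoint runs of $2s(W)$ consecutive integers. Lemmas 8 and 10 give
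$$m\ge\frac{n/2-C_0}{s(W)}-2,$$
that is,
$$n\le2s(W)\,m+4s(W)+2C_0(W). \tag{4}$$
Taking $W=\mathcal V$ proves the theorem in setting (B).

In setting (A), the subspace $W\subset\mathcal V$ depends on the two mixtures, so we reduce its dimension. Let $Z\subset W$ be the finite union of the orbits in their supports. Choose $y\in W$ such that $\langle y,\cdot\rangle$ is injective on $Z$, and let $\pi$ be the orthogonal projection onto $W'=\operatorname{span}(Gy)$.

The map $\pi$ commutes with $G$ and is injective on $Z$. Hence the projected mixtures are distinct. Invariants on $W'$ pull back to invariants on $W$ of the same degree, so
$$n(\mathscr P,\mathscr P')\le n(\pi\mathscr P,\pi\mathscr P').$$
Now apply (4) to $W'$. We have $s(W')\le s(\mathcal V)$ and $\dim W'\le|G|$. Up to isomorphism, $G$ has finitely many representations of dimension at most $|G|$, so the constant in (4) is bounded in terms of $G$ alone. ∎

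**Proof of Theorem 5.** We will use points $z$ in a bounded part of a test curve $\Gamma$. The measures $u+\varepsilon z$ are admissible for small $\varepsilon>0$. In (B) this holds because the densities are bounded. In (A) we take $u$ proportional to $\sum_gg(|x|+|y|)$, where $x$ and $y$ span the line or plane of $\Gamma$. Scaling by $\varepsilon$ affects neither the distinctness of orbits nor the degree at which two mixtures first differ, so we omit it.

Choose $\Gamma$ attaining $s$. Suppose first that $\Gamma$ is a line $\{\tau x\}$, or an ellipse for which $G_\Gamma$ contains a reflection.

- On a line, $|G_\Gamma|=s\in\{1,2\}$. Put $t=\tau^s$.
- On an ellipse, $G_\Gamma$ is dihedral of order $2s$. Shift the parameter so that $\theta\mapsto-\theta$ belongs to $G_\Gamma$, and put $t=\cos s\theta$.

In both cases an invariant of degree at most $n$ restricts to a polynomial in $t$ of degree at most $n/s$. Some invariant has a nonconstant restriction, which is strictly monotone on a subinterval of $[0,1]$. Choose equally spaced $t_0<\dots<t_M$ in that subinterval, and corresponding points $z_0,\dots,z_M\in\Gamma$. These lie in distinct orbits. Define
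$$\mathscr P=2^{1-M}\sum_{i\text{ odd}}\binom Mi\delta_{[z_i]},\qquad\mathscr P'=2^{1-M}\sum_{i\text{ even}}\binom Mi\delta_{[z_i]} .$$
An $M$th finite difference annihilates polynomials of degree less than $M$. By Lemma 2, $V_n^G(\mathscr P)=V_n^G(\mathscr P')$ for every $n<sM$. When $M=2m-1$, both mixtures have $m$ components, so $N(m)\ge s(2m-1)$. When $M=2m$, the mixture $\mathscr P$ has $m$ components, so $N^*(m)\ge2sm$.

Next let $z(\theta)$ parametrize any test ellipse on which $G$ induces a rotation of order $k$. For real $\alpha$, put
$$\mathscr P_\alpha=\frac1m\sum_{j=0}^{m-1}\delta_{[z(\alpha+2\pi j/(km))]} .$$
An invariant of degree less than $km$ restricts to a trigonometric polynomial with frequencies $kl$, where $|l|<m$. Its integral against $\mathscr P_\alpha$ is its constant term. Thus $V_n^G(\mathscr P_\alpha)$ is independent of $\alpha$ for $n<km$.

The mixtures $\mathscr P_\alpha$ are not all equal. Indeed, their supports cover the ellipse, which meets infinitely many orbits because some invariant is nonconstant on it. Hence $N(m)\ge km$. This also settles the remaining case, in which the maximizing group $G_\Gamma$ consists of $k=2s$ rotations. ∎

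**Proof of Theorem 6.** For $d\ge3$, identify the symbols with $\mathbb Z/d$ and consider the test ellipse
$$z(\theta)=\big(\cos(\theta+2\pi j/d)\big)_{j\in\mathbb Z/d}.$$
A cyclic shift rotates it by $2\pi/d$, and the permutation $j\mapsto-j$ reflects it. For $d=2$, the transposition negates the line $\mathcal V$. Theorem 5 now gives all the required lower bounds.

For the upper bounds, fix $\mathscr P\ne\mathscr P'$, and let $n$ and $\lambda$ be as in Lemma 8.

(a) The invariants are generated by power sums of degree at most $d$. Choose a monomial on which $\lambda$ is nonzero. Its initial subproducts give integers $0=j_0<j_1<\dots<j_l=n$, with gaps at most $d$, at which the rank is nonzero. There are at least $n/d+1$ of these, and at least $n/(2d)$ of them are less than $n/2$. By Lemma 8, $n\le d(2m-1)$ if both mixtures have at most $m$ components, and $n\le2dm$ if $\mathscr P$ does.

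(b) Suppose both mixtures have at most $m$ components. Spread the weight of each orbit uniformly over its points. This gives two measures on $W$, each with at most $|G|m$ atoms, whose ordinary moments first differ in degree $n$. The difference of their $n$th moments is a nonzero $G$-invariant symmetric tensor $T$.

Apply Lemma 8 to these two measures, with the trivial group. The ranks are then those of the flattenings of $T$, and the ranks at $j=0$ and $j=n$ equal $1$. If all the others are at least $2$, then $2n\le2|G|m$, as required.

Otherwise $T=A\otimes A'$ for symmetric tensors $A,A'$ of positive order. Contracting all but one index of each factor gives a symmetric matrix $a\otimes a'$. So any two nonzero contractions $a$ and $a'$ are parallel, and it follows that $T=c\,x^{\otimes n}$ for some $c\ne0$ and $x\ne0$.

Invariance of $T$ gives $gx=\pm x$ for every $g\in G$. Put $y=\langle x,\cdot\rangle$. Then $y^n$ is invariant and $\lambda(y^n)=c\|x\|^{2n}\ne0$. We now apply Lemma 8 with the group $G$.

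- If $G$ fixes $x$, then $y\in R_1$. So $r_j\ge1$ for all $j$, and $n\le2m-1$.
- Otherwise $n$ and $|G|$ are even and $y^2\in R_2$. So $r_j\ge1$ for all even $j$, and $n\le4m-2$.

In the second case $|G|\ge4$. Thus $n\le|G|m$ in both cases. ∎

### 6.1 Discussion of the Proof of Theorem 5

Vandermeulen and Scott observed that the components in their counterexample lie on a line. With relabeling, ellipses are needed as well. Theorem 4 shows that no other arrangement of components, in any dimension, raises the threshold by more than a constant.

That constant cannot be omitted. Let $G=\{\pm1\}^r$ act on itself, with $r\ge2$. Then $\kappa(G)=4$, so $N(m)=4m+O_r(1)$. Now consider the two densities
$$1+\varepsilon(\omega_1+\dots+\omega_r\pm\omega_1\cdots\omega_r).$$
The invariants are spanned by the products of Fourier coefficients whose characters multiply to $1$. Such a product distinguishes these densities only if it contains each of the $r+1$ displayed coefficients an odd number of times. The product of all $r+1$ does distinguish them, so $N(1)\ge r+1$. This example also shows that (1) can overestimate $N(m)$ by an arbitrarily large factor.

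Every nonzero finite dimensional real representation of a compact group occurs in setting (B). One takes $\Omega$ to be its unit sphere and uses the densities $1+\langle x,\omega\rangle$. Theorems 4 and 5 therefore also give, up to an additive constant, the worst-case moment order for recovering a mixture of $m$ orbits in any such representation.

## 7 Conclusion

Relabeling the random groups multiplies the threshold $2m-1$ by the factor $s$, up to an additive constant. Explicit mixtures on a line or an ellipse show that this increase is unavoidable. We found the exact threshold for symmetric groups and for cyclic shifts. For a general action we have not determined the additive constant, and we do not know whether $N(m)-2sm$ is eventually constant.

## Appendix A. Additional Proofs

**Proof of Proposition 7(a).** For a test ellipse, $G_\Gamma$ is a cyclic or dihedral quotient of a subgroup of $G$, so $|G_\Gamma|\le\kappa(G)$.

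We next check that lines contribute no more. If $|G|$ is odd, every line has trivial $G_\Gamma$, and $\kappa(G)\ge3$. If $|G|$ is even, we need $\kappa(G)\ge4$. Sylow's theorem gives this when $|G|$ is divisible by $4$ or by a prime greater than $3$. Otherwise $|G|=2\cdot3^a$ with $a\ge1$. The Sylow $3$-subgroup is then normal, and an involution acts diagonalizably on its largest elementary abelian quotient. So $G$ has a quotient of order $6$, which is cyclic or dihedral. Thus $2s\le\kappa(G)$.

Conversely, let a subgroup $H$ have a cyclic or dihedral quotient of order $\kappa(G)\ge3$. The standard planar representation of this quotient is either irreducible over $\mathbb R$ or a sum of two distinct nontrivial characters. It therefore embeds in the regular representation $\mathbb R[H]\subset\mathbb R[G]$. It has no trivial summand, so its image lies in $\mathcal V$. The image of its unit circle is a test ellipse with $|G_\Gamma|\ge\kappa(G)$. ∎

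**Proof of Proposition 7(b).** Suppose $g$ rotates the test ellipse $\{\operatorname{Re}(e^{\mathrm i\theta}v)\}$ by $2\pi/k$, where $k\ge3$. Then $gv=\zeta v$ with $\zeta=e^{2\pi\mathrm i/k}$.

The element $g$ belongs to a one-parameter group of rotations $(g_\phi)$, say $g=g_{\phi_0}$. Decompose
$$v=\sum_{|j|\le L}v_j,\qquad g_\phi v_j=e^{\mathrm ij\phi}v_j .$$
Every $j$ with $v_j\ne0$ satisfies $e^{\mathrm ij\phi_0}=\zeta$, and in particular $j\neq0$. There are at least two such indices $j\ne j'$, since otherwise the ellipse would be an orbit of $(g_\phi)$. Then $e^{\mathrm i(j-j')\phi_0}=1$, so $\zeta^{j-j'}=1$. Since $\zeta$ is not real, $j'\ne-j$. Hence
$$k\le|j-j'|\le2L-1 .$$

Lines, and ellipses whose rotations have order at most $2$, contribute at most $2$ to $s$. This gives $s\le2L-1$ for $SO(3)$ when $L\ge2$. For $SO(2)$ the group $G_\Gamma$ is abelian, so it contains no reflection when $k\ge3$. This gives $s\le L-\frac12$ when $L\ge3$.

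For the reverse inequalities, let $x,y$ be the first two coordinates on the circle or sphere, and take the complex density
$$v=(x+\mathrm iy)^L+(x-\mathrm iy)^{L-1}.$$
Rotation of the $xy$-plane by $2\pi/(2L-1)$ multiplies $v$ by a primitive $(2L-1)$th root of unity. The invariant $F(p)=\int p^{2L-1}\,du$ satisfies
$$F(v)=\binom{2L-1}{L-1}\int(x^2+y^2)^{L(L-1)}\,du>0 .$$
As in Lemma 9, $\operatorname{Re}(e^{\mathrm i\theta}v)$ therefore traces a test ellipse with a rotation of order $2L-1$. This proves $s\ge L-\frac12$ on the circle.

On the sphere, the half turn about the $x$-axis sends $v$ to $\bar v$ and so reflects this ellipse. This proves $s\ge2L-1$. ∎
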